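# Scaling functions and two-sweep lifting for localized bases on irregular designs and graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** Lifting one coefficient at a time is a recipe for building wavelet-like bases on irregular sites. We prove a converse. Take $n$ sites in $\mathbb R^d$ and a basis whose members and their duals are supported in balls, with boundedly many at each location and octave of scale. Suppose that the basis is stable and Hölder continuous, the design being arbitrary, or that it obeys the usual size bounds on an evenly spread design. No refinement equation is assumed. The basis then has compactly supported scaling functions at every scale, and its transform can be computed in place by $O(n)$ one-coefficient lifting steps with bounded neighbourhoods and weights. The proof rests on a single-scale theorem for graphs of bounded degree and finite asymptotic dimension, which include the $k$-nearest-neighbour graphs of arbitrary designs. On such graphs every local transform with a local inverse equals two stable, local sweeps of one-coefficient lifting, up to rescaling and relabelling. Two is optimal: on a planar grid a single sweep with bounded rescaling can need of the order of $\sqrt n$ neighbours. The constants in the positive results are not explicit.

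*Keywords*: Asymptotic dimension; Graph; Irregular data; Lifting; Multi-resolution analysis; Wavelets

## 1. Introduction

### 1.1. Background

Jansen *et al.* (2009) built multiscale transforms for graphs and scattered data from one operation. The value at a site is replaced by its residual from a prediction by its neighbours, and the residual is used to update those neighbours. Repeating the operation gives localized wavelets, localized dual wavelets, scaling functions at a continuum of scales, and an algorithm that overwrites the data in linear time.

They identified smoothness, stability and sparsity as the properties on which wavelet shrinkage depends, and explained why these are difficult to establish for lifting on irregular sites. It is natural to ask whether the difficulty comes from lifting itself. Could an irregular design carry good localized bases that no fast lifting algorithm produces, or that have no scaling functions at all?

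For the translates and dilates of a compactly supported wavelet on the line, two classical theorems exclude this. Scaling functions exist (Lemarié-Rieusset, 1992), and the resulting filter bank factorizes into lifting steps (Daubechies and Sweldens, 1998). Both use shift invariance. We obtain both conclusions, with numerical bounds, on irregular designs of any dimension.

### 1.2. Main contributions

(a) We consider bases that are localized in position and scale, on any finite subset of $\mathbb R^d$ or any finite doubling metric space. We give two conditions that are together necessary and sufficient for local, stable scaling functions to exist. They hold for Hölder continuous Riesz bases on arbitrary designs, and they follow from size bounds alone on evenly spread designs. Under them, the whole transform consists of $O(n)$ bounded one-coefficient steps and rescalings (theorem 1). The exact variances of all the coefficients, for independent data, then also cost $O(n)$ operations.

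(b) Call one visit to every site, in the manner of Jansen *et al.* (2009), a *sweep*. On graphs of bounded degree and finite asymptotic dimension, every local transform with a local inverse is two local sweeps followed by a rescaling and relabelling. All intermediate maps are local and bounded, and no extra storage is used (theorem 2).

(c) With one sweep this statement is false, even for orthogonal transforms on a planar grid (theorem 3).

### 1.3. Other work on factorization and scaling functions

Shift invariant filter banks on lattices, with at least three channels, factorize by the theorem of Suslin (1977). Without shift invariance, Strang (2010) factorized banded matrices with banded inverses, and Jansen (2016) factorized B-spline refinement on irregular knots. Sathe *et al.* (2021) constructed compactly supported bases for the ranges of banded orthogonal projections, with partial results in higher dimensions. The general results in these three papers use the ordering of the line. From Lemarié-Rieusset (1992), see also Auscher (1995), we take the ideas that the coarse projection is local because its complement is, and that compactness bounds its local rank.

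In higher dimensions the closest work is in controlled algebraic $K$-theory (Pedersen, 1984; Pedersen and Weibel, 1985; Bartels, 2003; Ramras *et al.*, 2014). This studies matrices of finite range modulo elementary ones. It allows unlimited auxiliary co-ordinates and does not bound matrix entries, so it gives neither an in-place algorithm nor stability. Section 3 is a quantitative version of its method: cutting along walls, exchanging a spatial dimension for a Laurent variable, and induction over families of spaces all come from there.

The use of ultrapowers to obtain algebraic bounds follows van den Dries and Schmidt (1984). Freedman *et al.* (2022) removed auxiliary registers from quantum circuits by borrowing idle ones, and Section 4 uses that idea in a different geometric setting. The device for merging triangular factors in Section 4.3 is adapted from Dennis and Vaserstein (1988).

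### 1.4. A clustered design

Place sites at $2,4,\ldots,2^n$, and let the $i$th wavelet contrast site $i$ with the mean of the earlier sites. Together with a constant these form an orthogonal basis with boundedly many wavelets per octave. Yet the transform matrix has about $n^2/2$ non-zero entries, so localization does not make the matrix sparse. Here running means provide scaling coefficients and a linear time algorithm. Theorem 1 shows that substitutes for the running means exist under its general conditions, however the sites cluster and however the supports overlap.

### 1.5. Structure of the paper

Section 2 gives the definitions and states the theorems. Section 3 factorizes local transforms with the help of spare storage. Section 4 removes that storage and reduces the factorization to two sweeps. Section 5 treats multiscale bases. Section 6 deals with nearest neighbour graphs and compares one sweep with two. Section 7 concludes.

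## 2. General discussion of lifting and localized bases

### 2.1. Steps and sweeps

Let one value $f_x$ be stored at each site $x$ of a finite set $X$. A *step* at $x$, with neighbours $J\subset X\setminus\{x\}$ and weight vectors $a$ and $b$, is

$$f_x:=f_x-a^{\mathrm T}f_J,\qquad\text{then}\qquad f_J:=f_J+f_x\,b. \tag{1}$$

A *sweep* visits the sites in some order and makes one step at each, using only unvisited sites as neighbours. This is the scheme of Jansen *et al.* (2009), section 2.2, with the order, neighbours and weights left free. A *monomial* matrix has one non-zero entry in each row and column, so it only rescales and relabels.

### 2.2. Multiscale bases

Let $X$ be a metric space of $n$ sites, with closed balls $B(x,s)$. Suppose that each ball of radius $2s$ is covered by $\lambda$ balls of radius $s$, for every $s$. Any finite subset of $\mathbb R^d$ has this doubling property with $\lambda=5^d$.

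Give the sites arbitrary positive weights $\mu(x)$ and put $\langle f,g\rangle=\sum_x f(x)g(x)\mu(x)$. Fix $1\leqslant p\leqslant\infty$. Write $\|\cdot\|$ for the norm of $L_p(\mu)$ and $\|\cdot\|_*$ for its dual norm.

Let $\psi_1,\ldots,\psi_n$ be a basis with dual basis $\tilde\psi_1,\ldots,\tilde\psi_n$. Each pair has a centre $t_i\in X$ and a scale $\alpha_i$, which may be any positive number. For $s>0$ define

$$P_sf=\sum_{\alpha_i>s}\langle f,\tilde\psi_i\rangle\psi_i,$$

and let $V_s$ be the image of $P_s$.

*Definition 1.* The basis is *localized*, with constant $\kappa\geqslant2$, if

(a) $\psi_i$ and $\tilde\psi_i$ vanish outside $B(t_i,\alpha_i)$, and $\|\psi_i\|,\|\tilde\psi_i\|_*\leqslant\kappa$, and

(b) for every $s$, each ball of radius $s$ contains $t_i$ for at most $\kappa$ indices with $s<\alpha_i\leqslant2s$.

It is also *regular* if, for every $s$,

(c) $\|P_s\|\leqslant\kappa$, and

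(d) the members of $V_s$ that vanish outside a given ball of radius $3s$ form a space of dimension at most $\kappa$.

For $p=2$, any Riesz basis satisfies (c) with a constant determined by its Riesz bounds. The next result gives simple sufficient conditions for regularity.

*Proposition 1.* Let the basis be localized and let $\gamma>0$. The following hold with a new constant depending only on $\lambda$, $\kappa$ and $\gamma$.

(a) If $|\psi_i(x)-\psi_i(y)|\,\|\tilde\psi_i\|_{L_1}\leqslant\kappa\{\operatorname{dist}(x,y)/\alpha_i\}^\gamma$ for all $i$, $x$ and $y$, then condition (d) holds.

(b) If $\mu\{B(x,s)\}\leqslant\kappa s^\gamma$ for all $x$ and $s\geqslant\min_i\alpha_i$, and $\|\psi_i\|_\infty\|\tilde\psi_i\|_\infty\leqslant\kappa\alpha_i^{-\gamma}$ for all $i$, then conditions (c) and (d) both hold.

*Proof.* In each octave of scale, a site lies in at most $\lambda\kappa$ of the balls $B(t_i,\alpha_i)$.

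In case (a), expanding $f\in V_s$ and summing over octaves gives
$$|f(x)-f(y)|\leqslant C\|f\|_\infty\{\operatorname{dist}(x,y)/s\}^\gamma.$$
Choose $\delta$ with $C\delta^\gamma=\frac12$. If $f$ vanishes outside a ball $B$ of radius $3s$, and on a maximal $\delta s$-separated subset of $B$, then $\|f\|_\infty\leqslant\|f\|_\infty/2$. The size of that subset therefore bounds the dimension.

In case (b), put $u=\max(s,\min_i\alpha_i)$. The kernel of $P_s$ is bounded by $Cu^{-\gamma}$. Since

$$P_sf=f-\sum_{\alpha_i\leqslant s}\langle f,\tilde\psi_i\rangle\psi_i, \tag{2}$$

the kernel vanishes at distances greater than $2s$. Schur's test gives condition (c). The operator $1_BP_s1_B$ fixes the space in condition (d), so the dimension is at most its squared Hilbert–Schmidt norm on $L_2(\mu)$. This is at most $C^2u^{-2\gamma}\mu(B)^2$, which is bounded. $\square$

*Theorem 1.* Let the basis be localized and regular. There is a constant $C$, depending only on $\lambda$ and $\kappa$, with the following properties.

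(a) For every $s>0$ there are biorthogonal scaling functions $\phi_{sk}$ and $\tilde\phi_{sk}$ with
$$P_sf=\sum_k\langle f,\tilde\phi_{sk}\rangle\phi_{sk},\qquad \|\phi_{sk}\|,\ \|\tilde\phi_{sk}\|_*\leqslant C.$$
Each pair vanishes outside a ball of radius $Cs$, and each ball of radius $s$ contains the centres of at most $C$ pairs.

(b) Starting from the $n$ values $\mu(x)^{1/p}f(x)$, the coefficients $\langle f,\tilde\psi_i\rangle$ can be computed in place by at most $Cn$ steps (1) and $Cn$ rescalings of single values. Each step has at most $C$ neighbours and weights of modulus at most $C$. Each rescaling factor has modulus in $[1/C,C]$. The steps for each octave form two sweeps through a subset of the stored values. At every stage, each stored value is $\langle f,g\rangle$ for some $g$ with $\|g\|_*\leqslant C$.

*Remark 1.* Regularity is necessary for conclusion (a). Bounded overlap of the scaling functions implies condition (c). A function supported in a ball of radius $3s$ has boundedly many non-zero scaling coefficients, which implies condition (d).

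### 2.3. Local transforms on graphs

We now work at a single scale, in geometries that need not be doubling. Distances between distinct sites may be $0$ or $\infty$. In a graph, distance is the number of edges in a shortest path.

*Definition 2.* A collection of finite spaces is *admissible* if there are an integer $q$ and functions $N$ and $D$ such that, for each of its spaces $X$ and each $r>0$,

(a) every ball of radius $r$ contains at most $N(r)$ sites, and

(b) $X$ has a partition into sets of diameter at most $D(r)$, coloured with $q$ colours, in which different sets of the same colour are more than $r$ apart.

Condition (b) says that the asymptotic dimension is less than $q$. Admissibility is preserved by taking subsets and by repeating each site a bounded number of times. There are three main examples.

- The 1-separated subsets of spaces with doubling constant $\lambda$ are admissible. For condition (b), take the Voronoi cells of a maximal $r$-separated subset and colour greedily, giving different colours to centres within distance $3r$.
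- Trees and planar graphs of bounded degree are admissible, as are graphs of bounded degree that exclude a fixed minor. Bonamy *et al.* (2024) proved condition (b) for them with $q=3$.
- For fixed $k$ and $d$, the $k$-nearest-neighbour graphs of all finite subsets of $\mathbb R^d$ are admissible (Section 6.1).

A matrix has *range* $R$ if its entries vanish between sites more than $R$ apart. It is *$(R,\kappa)$-local* if, in addition, its entries have modulus at most $\kappa$. An *$(R,\kappa)$-transform* is an invertible matrix $A$ such that $A$ and $A^{-1}$ are both $(R,\kappa)$-local. A *projection* is any matrix with $P^2=P$.

*Theorem 2.* For an admissible collection and $R>0$ there is a constant $C$ such that the following hold for each of its spaces $X$ and every $\kappa\geqslant2$.

(a) Every $(R,\kappa)$-transform on $X$ can be written
$$A=MS_2S_1,$$
where $M$ is monomial and $S_1$ and $S_2$ are sweeps in the same order. Each step has at most $C$ neighbours, all within distance $C$, and weights of modulus at most $\kappa^C$. The matrix $M$ and every product of consecutive steps are $(C,\kappa^C)$-transforms.

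(b) Every $(R,\kappa)$-local projection can be written $P=H\tilde H$ with $\tilde HH=I$. Here $H$ and $\tilde H$ are $(C,\kappa^C)$-local, and the columns of $H$ and rows of $\tilde H$ are indexed by a subset of $X$.

*Theorem 3.* Let $X$ be the $m\times m$ grid, triangulated by parallel diagonals, with $m\geqslant11$. For each $\varepsilon\in(0,1)$ there is an orthogonal matrix $A$ of range 12 with the following property. If $A=MS$, where $S$ is a sweep and $M$ is monomial with non-zero entries of modulus at least $\varepsilon$, then some step of $S$ has at least $\lfloor(m-3)/8\rfloor$ non-zero prediction weights.

## 3. Lifting with spare registers

### 3.1. Conventions

We obtain uniform constants by treating all instances at once. A *family* is an indexed collection of pairs $(X,\kappa)$, with $\kappa\geqslant2$, whose spaces satisfy definition 2(a) with a common $N$. Every set and matrix below is chosen for each member of the family, and the index is suppressed. *Bounded* means bounded independently of the member. Theorem 2 will follow by taking one member for each instance of its hypotheses.

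A *register set* over $X$ is a finite set whose elements are located at sites, with boundedly many at each site. Registers inherit distances from their locations.

Let $\Lambda_m=\mathbb R[z_1^{\pm1},\ldots,z_m^{\pm1}]$, with $\Lambda_0=\mathbb R$. A matrix over $\Lambda_m$ between register sets is *tame* if its range and exponents are bounded and its coefficients have modulus at most a bounded power of $\kappa$. Sums and products of tame matrices are tame.

An *isomorphism* is a tame matrix with a tame inverse. A non-zero term in its determinant pairs its rows with its columns at bounded distances. After relabelling we may therefore take the two register sets to be the same.

A *lifting matrix* is $I+F$, where $F$ is tame and no register indexes both a non-zero row and a non-zero column of $F$. Its inverse is $I-F$. Its *support* is the set of registers that index non-zero rows or columns of $F$.

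An isomorphism $A$ is *liftable* if it is a monomial isomorphism times boundedly many lifting matrices. It is *stably liftable* if $A\oplus I_Z$ is liftable for some register set $Z$. Here 'stably' has its algebraic meaning, of allowing spare registers. Monomial isomorphisms conjugate lifting matrices to lifting matrices, so both properties are preserved by products and inverses.

Tame projections are *equivalent*, written $P\sim Q$, if $P=GH$ and $Q=HG$ for tame $G$ and $H$. We call $P$ *free* if $P\sim I_W$ for some register set $W$, and *stably free* if some $P\oplus I_Z$ is free.

We use two standard results (Bass *et al.*, 1964; Weibel, 2013, chapter III, section 3).

(K1) Let $S$ be a regular Noetherian local ring. After direct sum with an identity matrix, every invertible matrix over $S[z_1^{\pm1},\ldots,z_m^{\pm1}]$ is an invertible diagonal matrix times a product of elementary matrices. An elementary matrix differs from the identity in one off-diagonal entry.

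(K2) For any ring $\mathcal R$ with identity there is a homomorphism $\beta:K_1(\mathcal R[z^{\pm1}])\to K_0(\mathcal R)$. It vanishes on invertible matrices over $\mathcal R$, and $\beta(zP+I-P)=[P]$ for every projection matrix $P$ over $\mathcal R$.

Here $K_1$ is the abelianization of the group of invertible matrices of all sizes. In $K_0$, the equality $[P]=[Q]$ means that $P\oplus I\sim Q\oplus I$ for some identity matrix $I$.

### 3.2. Two algebraic lemmas

The first lemma is the source of the numerical bounds.

*Lemma 1.* Given $m$, $l$ and $e$, there is an integer $C$ with the following property. Let $\kappa\geqslant2$, and let $A$ and $A^{-1}$ be $l\times l$ matrices over $\Lambda_m$ with exponents at most $e$ and coefficients at most $\kappa$ in modulus. Then $A\oplus I_C$ is a diagonal matrix times at most $C$ elementary matrices. Every factor and its inverse has exponents at most $C$ and coefficients at most $\kappa^C$ in modulus.

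*Proof.* Otherwise, for each integer $\nu$ choose $(A_\nu,\kappa_\nu)$ for which $C=\nu$ fails. In a non-principal ultrapower of $\mathbb R$, let $\boldsymbol\kappa$ be the class of $(\kappa_\nu)$ and put
$$\mathcal O=\{u:|u|\leqslant\boldsymbol\kappa^k\text{ for some }k\in\mathbb N\}.$$
This is a ring containing $\mathbb Q$. It is a valuation ring, since it contains $u$ or $1/u$ for every $u\neq0$. The sequence $(A_\nu)$ defines an invertible Laurent polynomial matrix $\mathbf A$ over $\mathcal O$.

Let $S_0\subset\mathcal O$ be the $\mathbb Q$-algebra generated by the finitely many coefficients of $\mathbf A$ and $\mathbf A^{-1}$, and let $\mathbb K$ be its field of fractions. By Hironaka (1964) there is a proper birational morphism from a regular variety to $\operatorname{Spec}S_0$. By the valuative criterion of properness, the valuation ring $\mathcal O\cap\mathbb K$ has a centre on that variety. The local ring $S$ at the centre is regular and Noetherian, and $S_0\subset S\subset\mathcal O$.

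Apply result (K1) to $\mathbf A$ over $S$. The factorization and the inverses of its factors involve finitely many elements of $\mathcal O$, subject to finitely many polynomial equations. These equations, and the bounds by a fixed power of $\boldsymbol\kappa$, hold simultaneously for the representatives at infinitely many $\nu$. One fixed $C$ therefore works for infinitely many $A_\nu$, which is a contradiction. $\square$

*Lemma 2.* Suppose that, for a given family, every isomorphism over $\Lambda_{m+1}$ is stably liftable. Then every tame projection over $\Lambda_m$ is stably free.

*Proof.* Let $\mathcal R$ be the ring of tame $X\times X$ matrices over $\Lambda_m$. Because exponents are bounded, the corresponding ring over $\Lambda_{m+1}$ is $\mathcal R[z^{\pm1}]$, with $z=z_{m+1}$. Every register set embeds in boundedly many copies of $X$. Thus projections, extended by 0, and isomorphisms, extended by the identity, are matrices over these rings.

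Given $P$, the matrix $zP+I-P$ is an isomorphism, with inverse $z^{-1}P+I-P$. Write
$$(zP+I-P)\oplus I=ME_1\cdots E_l.$$
Each lifting matrix $I+F$ is a commutator, because a real diagonal matrix with entries 1 and 2 conjugates it to its square $I+2F$. It is therefore annihilated by $\beta$.

The non-zero entries of $M$ are units, and so are single terms. Hence
$$M=M_0\prod_e(zQ_e+I-Q_e)^e,$$
where $M_0$ does not involve $z$, the $Q_e$ are co-ordinate projections and $e$ runs over a bounded set of integers. Result (K2) gives $[P]=\sum_e e[Q_e]$. Moving the negative terms to the left shows that $P$ is stably free. $\square$

### 3.3. Induction on dimension

A set is *$\rho$-connected* if any two of its sites are joined within it by jumps of length at most $\rho$. Say that a family has *$q$ heights* if there are 1-Lipschitz functions $h_1,\ldots,h_q:X\to\mathbb R$ with the following property. For every $\rho$ and $w$, the $\rho$-connected sets on which each $h_c$ varies by at most $w$ have bounded diameter. In $\mathbb R^d$ the co-ordinates are heights.

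*Lemma 3.* An admissible family with $q$ colours has $q$ heights.

*Proof.* Put $\ell_0=1$, $s_k=8^k\ell_{k-1}$ and $\ell_k=D(4s_k)+2s_k$. For each $k\geqslant1$ take a coloured partition with $r=4s_k$, and let $U_{ck}$ be the union of its sets of colour $c$. Define
$$g_{ck}(x)=4^k\max\{0,1-\operatorname{dist}(x,U_{ck})/s_k\},\qquad h_c(x)=\sum_{k\geqslant1}\{g_{ck}(x)-g_{ck}(x_0)\},$$
with one base point $x_0$ in each class of sites at finite mutual distance. The function $g_{ck}$ has Lipschitz constant at most $2^{-k}/\ell_{k-1}$, so the sum converges and is 1-Lipschitz.

Given $\rho$ and $w$, choose $k$ with $s_k\geqslant\rho$ and $4^k/2>w+1$. Let $F$ be $\rho$-connected. Take $x\in F$, lying in the set $U$ of colour $c$ in the $k$th partition.

If $F$ leaves the $s_k$-neighbourhood of $U$, it contains a site $y$ with $s_k<\operatorname{dist}(y,U)\leqslant2s_k$. Then $g_{ck}(y)=0$ and $\operatorname{dist}(x,y)\leqslant\ell_k$, so
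$$h_c(x)-h_c(y)\geqslant4^k-\sum_{j<k}4^j-\sum_{j>k}2^{-j}>w.$$
If every height varies by at most $w$ on $F$, it follows that $F$ has diameter at most $\ell_k$. $\square$

*Proposition 2.* If a family has $q$ heights then, for every $m$, each isomorphism over $\Lambda_m$ is stably liftable and each tame projection over $\Lambda_m$ is stably free.

*Proof.* We use induction on $q$, for all families and all $m$ together. By lemma 2 it suffices at each stage to treat isomorphisms. Let $A$ and $A^{-1}$ act on $V$ and have range $R>0$.

If $q=0$, the $R$-connected components of $X$ are bounded, so $A$ is block diagonal with blocks of bounded size. Apply lemma 1 to each block. The $j$th elementary factors of all the blocks together form one lifting matrix.

Let $q\geqslant1$ and put $h=h_q/R$. Consider the walls $\{|h-10k|\leqslant1\}$ and the slabs $\{10k-1\leqslant h\leqslant10k+11\}$. As $k$ ranges over the integers and $X$ over the family, these form two families with $q-1$ heights. Each site lies in at most one wall and two slabs.

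Let $W_k$ be the registers of $V$ in wall $k$, and let $\chi_k$ be the co-ordinate projection onto $\{h<10k\}$. The $R$-ball about a register outside $W_k$ lies on one side of the level $10k$. Hence $A\chi_kA^{-1}$ agrees with $\chi_k$ in all rows and columns outside $W_k$, and its block on $W_k$ is a tame projection $p_k$. By induction there are register sets over the wall such that

$$p_k\oplus I_{Z_k^-}\sim I_{W_k^-},\qquad (I-p_k)\oplus I_{Z_k^+}\sim I_{W_k^+}. \tag{3}$$

On $W_k\sqcup Z_k^-\sqcup Z_k^+$ put $\bar p_k=p_k\oplus I\oplus0$. By expression (3), $\bar p_k=H_-\tilde H_-$ and $I-\bar p_k=H_+\tilde H_+$, with $\tilde H_\pm H_\pm=I_{W_k^\pm}$. Stacking $\tilde H_-$ on $\tilde H_+$ gives an isomorphism $G_k$, with inverse $(H_-\ \ H_+)$. It conjugates $\bar p_k$ to the co-ordinate projection onto $W_k^-$.

Let $Z$ be the union of all the $Z_k^\pm$. Let $G$ be the direct sum of the $G_k$ and of the identity off the walls. Partition the domain and the target of $B=G(A\oplus I_Z)$ into
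$$V_k=Z_k^+\sqcup\{v\in V:10k\leqslant h(v)<10k+10\}\sqcup Z_{k+1}^-,$$
$$V_k'=W_k^+\sqcup\{v\in V:10k+1<h(v)<10k+9\}\sqcup W_{k+1}^-.$$
By construction, $B$ conjugates the projection onto $\bigcup_{j<k}V_j$ to the projection onto $\bigcup_{j<k}V_j'$, for every $k$. Subtracting consecutive identities shows that $B$ is a direct sum of isomorphisms from $V_k$ to $V_k'$, each over one slab.

By induction $B$ is stably liftable. So is $G$, which is a direct sum over walls. Therefore $A\oplus I_Z=G^{-1}B$ is stably liftable. $\square$

## 4. Lifting in place

Throughout this section the family is admissible and matrices are real. A *net* is a subset of $X$ within bounded distance of every site.

### 4.1. Thin walls

Given a partition of a register set into cells, its *$\rho$-wall* consists of the registers within distance $\rho$ of a register in another cell.

*Lemma 4.* Let $V$ be a register set and $Y$ a net, and fix $\rho>0$ and an integer $k$. There is a partition of $V$ into cells of bounded diameter whose $\rho$-wall $\Sigma$ admits an injection $\Sigma\times\{1,\ldots,k\}\to Y$ that moves points a bounded distance.

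*Proof.* By increasing $k$ we may take $V=X$. Let every site be within distance $s$ of $Y$. Choose an integer $K\geqslant kqN(s)$, put $r=(2K+1)\rho$ and take a coloured partition at scale $2r$. The $r$-neighbourhoods $U^+$ of its sets $U$ cover each site at most $q$ times.

Among the $K$ disjoint shells
$$\{x:(2l-1)\rho<\operatorname{dist}(x,U)\leqslant(2l+1)\rho\},\qquad l=1,\ldots,K,$$
choose one, with index $l(U)$, that contains at most $|U^+|/K$ sites. Enumerate the sets $U$ and assign $x$ to the first for which $\operatorname{dist}(x,U)\leqslant2l(U)\rho$. This defines the cells.

If two sites within distance $\rho$ have different labels, exactly one satisfies the inequality for the earlier label. Both then lie in the chosen shell of that label. Thus the chosen shells cover $\Sigma$.

For $F\subset\Sigma$, summing over the sets $U$ whose chosen shell meets $F$ gives
$$|F|\leqslant K^{-1}\sum|U^+|\leqslant qK^{-1}\Bigl|\bigcup U^+\Bigr|.$$
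Hence at least $K|F|/\{qN(s)\}\geqslant k|F|$ points of $Y$ lie within distance $D(2r)+2r+s$ of $F$. Hall's marriage theorem gives the injection. $\square$

*Lemma 5.* Let $A$ be liftable on $V$. There are constants $\rho$ and $k$ such that, for any partition of $V$ into cells,
$$A=MBE_1\cdots E_k.$$
Here $M$ is a monomial isomorphism, $B$ is an isomorphism that is block diagonal for the cells, and the $E_j$ are lifting matrices supported in the $\rho$-wall.

*Proof.* Write $A$ as $M$ times $l$ lifting matrices of range $R$. Split the $j$th as $B_jC_j$, where $B_j$ keeps the entries within cells and $C_j$ those between cells. Then $C_j$ is supported in the $R$-wall. We move every $C_j$ to the right of all the $B_i$ by conjugation.

Suppose that $T-I$ vanishes outside $\Sigma\times\Sigma$, and let $I+F$ be one of the $B_i$. Let $F_1$ keep the entries of $F$ whose row or column lies in $\Sigma$. The matrix $I+F-F_1$ commutes with $T$, so
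$$(I+F)^{-1}T(I+F)=(I-F_1)T(I+F_1).$$
Each conjugation thus adds two lifting matrices and enlarges the support by distance at most $R$. We may take $\rho=lR$ and $k=2l^2$, padding with identity matrices. $\square$

Call an isomorphism *cellular* if the bipartite graph of its non-zero entries has components of bounded size.

*Lemma 6.*

(a) A cellular isomorphism is liftable. For any order on its columns it equals $MLU$, where $M$ is monomial, $L$ and $U$ are lower and upper unitriangular, and all three are isomorphisms.

(b) For every isomorphism $A$ on $X$ there are a net $Y$, a monomial isomorphism $M$ and an isomorphism $A_0$ on $X\setminus Y$ such that

$$A=M\begin{pmatrix}I&0\\ F&I\end{pmatrix}\begin{pmatrix}I_Y&0\\0&A_0\end{pmatrix}\begin{pmatrix}I&G\\0&I\end{pmatrix}, \tag{4}$$

with $F$ and $G$ tame.

*Proof.* For part (a), use Gaussian elimination with partial pivoting in each block. This gives $\Pi A=L_1U_1$ with multipliers of modulus at most 1. The blocks have bounded size, so $L_1^{\pm1}$ are tame, and hence so are $U_1^{\pm1}$. Move the diagonal of $U_1$ into the monomial factor. A tame unitriangular block of bounded size is a product of boundedly many tame elementary matrices.

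For part (b), let $A^{\pm1}$ be $(R,\kappa^c)$-local. Let $Y$ be a maximal set with mutual distances greater than $2R$. Since $(A^{-1}A)_{yy}=1$, each $y\in Y$ has a site $x_y$ with $|A_{x_yy}|\geqslant\kappa^{-c}/N(R)$. The pairs $\{x_y,y\}$ are disjoint, and $A_{x_yy'}=0$ for every other $y'\in Y$. Exchange rows $x_y$ and $y$ and rescale, so that the $Y\times Y$ block becomes the identity. Block elimination gives equation (4). $\square$

### 4.2. Removing the spare registers

*Proposition 3.* Every isomorphism is liftable and every tame projection is free.

*Proof.* Register sets themselves form admissible families, so we may work on $X$.

*Isomorphisms.* By equation (4) it suffices to treat $I_Y\oplus A_0$. By lemma 3 and proposition 2, some $A_0\oplus I_Z$ is liftable. Take $\rho$ from lemma 5, and then a partition from lemma 4 whose $\rho$-wall $\Sigma$ injects into $Y$. We obtain
$$A_0\oplus I_Z=MBE_1\cdots E_k,$$
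with $MB$ cellular.

The left-hand side and every $E_j$ agree with the identity in the rows and columns of $Z\setminus\Sigma$. So, therefore, does $MB$. Deleting these registers and applying lemma 6(a) shows that $A_0\oplus I_{Z\cap\Sigma}$ is liftable. Use the injection to rename $Z\cap\Sigma$ as a subset of $Y$. It follows that $I_Y\oplus A_0$ is liftable.

*Projections.* Let $P$ have range $R$, and discard the sites at which both its row and its column vanish. Let $Y$ be a maximal set of the remaining sites with mutual distances greater than $3R$.

For each $y\in Y$ there are sites $i_y$ and $j_y$ in $B(y,R)$ with $|P_{i_yj_y}|\geqslant1/N(R)$. Indeed, if the column $v$ of $P$ at $y$ is non-zero, this follows from $v=Pv$ at a largest entry of $v$. Otherwise use the row.

Let $H$ consist of the columns $j_y$ of $P$, and $\tilde H$ of the rows $i_y$ divided by $P_{i_yj_y}$. The separation of $Y$ gives $\tilde HH=I_Y$. Also $PH=H$ and $\tilde HP=\tilde H$. Thus $P_0=P-H\tilde H$ is a projection and $P\sim P_0\oplus I_Y$.

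By proposition 2 there are tame $G$ and $\tilde G$, of range $R_1$ say, with $G\tilde G=I_V$ and $\tilde GG=P_0\oplus I_Z$. Partition $Z$ by lemma 4 so that its $2R_1$-wall $\Sigma$ injects into $Y$. Put $Q=G\,1_{Z\setminus\Sigma}\,\tilde G$. Then $I_V-Q\sim P_0\oplus I_\Sigma$.

Registers of $Z\setminus\Sigma$ in different cells are more than $2R_1$ apart. Hence $I_V-Q$ is block diagonal with blocks of bounded diameter. If $e$ is one such block and the columns of $O$ are an orthonormal basis of its image, then $e=O(O^{\mathrm T}e)$ and $(O^{\mathrm T}e)O=I$. So $P_0\oplus I_\Sigma$ is free. By the injection, $P_0\oplus I_Y$ is free as well. $\square$

This proves theorem 2(b). A non-zero term in a maximal minor of the factor $H$ assigns its columns to distinct nearby sites.

### 4.3. Reduction to two sweeps

*Proof of theorem 2(a).* We first obtain four triangular factors, by placing the successive operations on the wall side by side in the net.

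Start from equation (4). By proposition 3, $A_0$ is liftable on $X\setminus Y$. Take $\rho$ and $k$ from lemma 5. Then use lemma 4 to partition $X\setminus Y$ so that its $\rho$-wall $\Sigma$ has disjoint nearby copies $Y_1,\ldots,Y_k$ in $Y$. By lemmas 5 and 6(a),
$$A_0=M_0L_0U_0E_1\cdots E_k,$$
with every $E_j$ supported in $\Sigma$.

Let $Y_0$ be the rest of $Y$. Order the sites in the blocks $Y_0,Y_1,\ldots,Y_k,X\setminus Y$. In the last block use the order for which $L_0$ and $U_0$ are triangular. Order $Y_j$ so that the copy of $E_j$ on it is upper triangular.

Let $\mathbf L$ and $\mathbf U$ be the sets of tame block lower and block upper triangular matrices with identity diagonal blocks. They are groups, because the number of blocks is bounded. Block diagonal isomorphisms normalize both. Moving $I_Y\oplus M_0$ to the left in equation (4), we find a monomial isomorphism $M$ with

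$$M^{-1}A\in\mathbf L\,\Delta\Gamma\,\mathbf U, \tag{5}$$

where
$$\Delta=\operatorname{diag}(I,E_1,\ldots,E_k,L_0U_0),\qquad \Gamma=\operatorname{diag}(I,E_1^{-1},\ldots,E_k^{-1},E_1\cdots E_k).$$

Write $u_1,\ldots,u_{k+1}$ for the values on $Y_1,\ldots,Y_k,\Sigma$. Define
$$\sigma(u_1,\ldots,u_{k+1})=(u_{k+1},-u_1,\ldots,-u_k),$$
leaving other values unchanged. Let $g$ act as $(E_1\cdots E_j)^{-1}$ on $Y_j$, for $1\leqslant j\leqslant k$, and as the identity elsewhere. Multiplying out gives $\Gamma=g\sigma g^{-1}\sigma^{-1}$.

Now replace $u_{k+1}$ by $u_1+\cdots+u_{k+1}$, apply $\sigma$, and take cumulative sums. The $j$th component of the result is $u_j+\cdots+u_{k+1}$. The first and third operations lie in $\mathbf L$ and the composite lies in $\mathbf U$. Thus $\sigma\in\mathbf{LUL}$, and so $\Gamma\in\mathbf{LULUL}$.

It follows that $\Gamma L\in\mathbf{LULU}$ for some $L\in\mathbf L$. Since $\Gamma L=(\Gamma L\Gamma^{-1})\Gamma$, we have $\Gamma\in\mathbf{LULU}$. Expression (5) now gives $M^{-1}A\in\mathbf L\Delta\mathbf{ULU}$. In our order $\Delta$ is a lower unitriangular isomorphism times an upper one. Therefore
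$$A=M(L_2U_2)(L_1U_1),$$
with four unitriangular isomorphisms.

It remains to show that such a product $LU$ is a sweep with the stated bounds. Number the sites $1,\ldots,n$. Let $K_j$ be the product of the principal submatrices of $L$ and $U$ on sites $j,\ldots,n$. The inverses of these submatrices are the corresponding submatrices of $L^{-1}$ and $U^{-1}$. So $K_j^{\pm1}$ are tame, uniformly in $j$.

Let $\ell$ be column $j$ of $L$ below the diagonal, and let $-a^{\mathrm T}$ be row $j$ of $U$ to the right of the diagonal. With $b=K_{j+1}^{-1}\ell$,
$$K_j=\begin{pmatrix}1&0\\0&K_{j+1}\end{pmatrix}\begin{pmatrix}1&0\\ b&I\end{pmatrix}\begin{pmatrix}1&-a^{\mathrm T}\\0&I\end{pmatrix}.$$
The last two factors form a step (1) with tame weights. Iterating expresses $LU$ as a sweep. The product of steps $i$ to $j$ is $(I\oplus K_{j+1})^{-1}(I\oplus K_i)$, which is uniformly tame, as is its inverse. $\square$

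## 5. Lifting for multiscale bases

We now prove theorem 1. In this section, bounds depend only on $\lambda$ and $\kappa$.

### 5.1. The scaling functions

Fix $s$. By equation (2), $P_s$ has range $2s$. Let $Y$ be a maximal set with mutual distances greater than $s$. Partition $X$ into cells $Q_y\subset B(y,s)$ by assigning each site to a nearest $y\in Y$.

A cell may contain arbitrarily many sites, so theorem 2 does not apply directly. However, the space
$$F_y=\{P_s(1_{Q_y}f):f\in L_p(\mu)\}$$
lies in $V_s$ and is supported in $B(y,3s)$. Its dimension is therefore at most $\kappa$. By Auerbach's lemma it has a basis $e_{yl}$ of unit vectors whose co-ordinate functionals $e_{yl}^*$ have norm 1.

Let $Z$ be the set of pairs $(y,l)$, located at $y$, with distances divided by $s$. These spaces form an admissible collection. Define
$$Gc=\sum_{(y,l)}c_{yl}e_{yl},\qquad(\tilde Gf)_{yl}=e_{yl}^*\{P_s(1_{Q_y}f)\}.$$
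Then $G\tilde G=P_s$ and $P_sG=G$. Hence $\tilde GG$ is a projection on $\mathbb R^Z$, and it is $(4,\kappa)$-local.

By theorem 2(b), $\tilde GG=H\tilde H$ with $\tilde HH=I$. Put $\Phi=GH$ and $\tilde\Phi=\tilde H\tilde G$. Then
$$\tilde\Phi\Phi=I,\qquad\Phi\tilde\Phi=P_s.$$
Take the columns of $\Phi$ as the $\phi_{sk}$, and let the $\tilde\phi_{sk}$ represent the rows of $\tilde\Phi$. Each is a bounded combination of boundedly many nearby columns of $G$ or rows of $\tilde G$, and they are indexed by a subset of $Z$. This proves theorem 1(a).

### 5.2. The linear time algorithm

A design can span arbitrarily many octaves, so we must avoid working on isolated clusters in every octave.

Write $P^j=P_{2^j}$. Working from coarse to fine, choose nested sets $Y_j\supset Y_{j+1}$, with $Y_j$ maximal in $X$ subject to mutual distances greater than $2^j$. A *$j$-cluster* is a $2^{j+1}$-connected component of $X$. The projection $P^j$ is block diagonal for the $j$-clusters, so we can carry out Section 5.1 separately in each.

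Start at a value of $j$ so small that $P^j=I$ and all clusters are single sites. Use normalized indicators as scaling functions, so that the scaling coefficients are $\mu(x)^{1/p}f(x)$. We pass from $j$ to $j+1$ until $P^j=0$.

Let $K$ be a $(j+1)$-cluster. Let $\mathcal D(j,K)$ be the indices with $t_i\in K$ and $2^j<\alpha_i\leqslant2^{j+1}$. These wavelets and their duals are supported in $K$.

Call $(j,K)$ *idle* if $\mathcal D(j,K)$ is empty and $K$ contains just one point $y$ of $Y_j$. Then $K\subset B(y,2^j)$, so $K$ is also a $j$-cluster, and $P^{j+1}=P^j$ on it. In this case we keep the existing scaling functions and do nothing. Their norms are unchanged, their supports lie in $K$, and by condition (d) there are at most $\kappa$ of them. The bounds of theorem 1(a) thus persist through any number of idle octaves.

If $(j,K)$ is not idle, take fresh scaling functions on $K$ from Section 5.1. The image of $P^j$ on $K$ now has two bases. One consists of the old scaling functions. The other consists of the new ones and the wavelets in $\mathcal D(j,K)$.

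Each entry of the change-of-basis matrix $T$, or of $T^{-1}$, is the pairing of a primal with a dual function. It is bounded, and it vanishes unless the centres are within a bounded multiple of $2^j$. Move all centres to nearest points of $Y_j\cap K$ and divide distances by $2^j$. By theorem 1(a) and definition 1(b), boundedly many indices arrive at each point. After pairing rows with columns as in Section 3.1, theorem 2(a) applies to $T$.

We obtain two sweeps and a rescaling, with $O(|Y_j\cap K|)$ operations in all. The permutation only renames storage locations. Different clusters use disjoint locations, so their sweeps can be concatenated. Every intermediate value is a bounded combination of boundedly many nearby scaling coefficients of level $j$. This gives the bound on $\|g\|_*$, with no accumulation over octaves.

It remains to count operations. We claim that

$$\sum_{(j,K)\text{ not idle}}|Y_j\cap K|\leqslant9n. \tag{6}$$

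A term equal to 1 can be charged to a wavelet in $\mathcal D(j,K)$, so these terms total at most $n$.

Suppose that $|Y_j\cap K|\geqslant2$. Since $K$ is $2^{j+2}$-connected, the cell of each $y\in Y_j\cap K$ comes within $2^{j+2}$ of another cell in $K$. So there is another $y'\in Y_j\cap K$ within distance $6\cdot2^j$ of $y$. Points of $Y_{j+4}$ are more than $16\cdot2^j$ apart. Hence $y\mapsto y'$ maps $Y_{j+4}\cap K$ injectively into $(Y_j\setminus Y_{j+4})\cap K$, and
$$|Y_j\cap K|\leqslant2\,|(Y_j\setminus Y_{j+4})\cap K|.$$
A site belongs to $Y_j\setminus Y_{j+4}$ for at most four values of $j$. These terms therefore total at most $8n$. This proves inequality (6) and theorem 1(b). $\square$

### 5.3. The variances of the coefficients

Jansen *et al.* (2009), section 2.5, approximated coefficient variances in linear time by neglecting correlations. For a classical transform, Kovac and Silverman (2000) obtained them exactly by propagating a banded covariance matrix. That method now extends to all the bases of theorem 1.

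*Corollary 1.* Let the basis be localized and regular, and let the data be independent with known, possibly unequal, variances. Given the algorithm of theorem 1(b), the exact variances of all $n$ coefficients can be computed in $O(n)$ arithmetic operations.

*Proof.* Maintain the covariance matrix of the stored values. At the end of each octave, record the variances of the completed wavelet coefficients and drop their rows and columns.

During octave $j$, each remaining value depends only on data within a bounded multiple of $2^j$ of its centre. Such a neighbourhood contains boundedly many centres. So each row of the covariance matrix has boundedly many entries that can be non-zero, and each step or rescaling alters boundedly many entries. $\square$

## 6. Examples and comparisons

### 6.1. Nearest neighbour graphs

Join two sites if either is among the $k$ nearest neighbours of the other, breaking ties arbitrarily. The next result makes theorem 2 available with no homogeneity condition on the design. It is close in spirit to the results of Dvořák and Norin (2022) for intersection graphs.

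*Proposition 4.* For fixed $d$ and $k$, these graphs form an admissible collection as $X$ ranges over the finite subsets of $\mathbb R^d$ with more than $k$ points.

*Proof.* Let $B_x$ be the closed Euclidean ball centred at $x$ and passing through its $k$th neighbour. Given a point $u$, cover $\mathbb R^d$ by boundedly many cones at $u$ of angular diameter less than $60^\circ$. Consider the sites $x\neq u$ in one cone with $u\in B_x$. The farthest from $u$ has all the others strictly inside its ball, so there are at most $k$ of them. Thus the balls $B_x$ have bounded overlap, and the degrees are bounded.

Fix an integer $r\geqslant1$, and let $E_x$ be the sites within $r$ edges of $x$. By the standard one-third shift, there are $3^d$ systems of dyadic cubes such that any set of Euclidean diameter $\delta>0$ lies in a cube of side at most $12\delta$ from one of them. Assign each $x$ to a system that does this for $E_x$. Fix a system, and let $G$ be the graph that joins its sites when they are within $r$ edges of each other.

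Call a site $x$ of $G$ an *exit* of a cube $Q$ if $x\in Q$ and $E_x\not\subset Q$. Let $Q$ have side $\ell$. For an exit $x$, the chosen cube containing $E_x$ also contains $Q$, so $E_x$ has diameter at least $\ell/12$. Some path of at most $r$ edges from $x$ therefore has an edge of length at least $\ell/(24r)$.

The first such edge starts within distance $\ell$ of $Q$, and lies in $B_z$ for one of its ends $z$. So $B_z$ contains a ball of radius $\ell/(24r)$ lying within distance $2\ell$ of $Q$. Bounded overlap and comparison of volumes bound the number of such $z$. The number of exits of $Q$ is therefore bounded in terms of $d$, $k$ and $r$.

Attach to each cube the set of exits of its children. The cubes to which a given site is attached form a path in the dyadic hierarchy. The two ends of an edge of $G$ are both attached to the smallest cube containing them. Restricting to finitely many relevant cubes gives a tree decomposition of each component of $G$, of bounded width.

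A graph of bounded tree width and bounded degree has a two-colouring whose monochromatic components have bounded size (Alon *et al.*, 2003). These components, over all the systems, satisfy definition 2(b) with $q=2\cdot3^d$. $\square$

### 6.2. Comparing one sweep with two

*Proof of theorem 3.* The edges of the triangulated grid split into six matchings. Make two passes through the matchings, applying a plane rotation with its own angle to each edge in each pass. The product $A$ is orthogonal and has range 12.

Every minor of $A$ is an analytic function of the angles. We can therefore choose the angles so that $\|A-I\|_2\leqslant\varepsilon/3$ and every minor that is not identically zero is non-zero.

*The prediction weights are ratios of minors.* For $\Omega\subset X$, let $A/\Omega$ be the Schur complement of the principal submatrix $A[\Omega,\Omega]$. Then $\|A/\Omega-I\|_2\leqslant\varepsilon/2$.

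Suppose that $A=MS$. Consider the step at $x$, with $\Omega$ the set of sites already visited. Let $u$ be the vector with entry 1 at $x$, entries $-a$ on the neighbours and 0 elsewhere. The current unvisited values differ from the data $f$ by combinations of earlier outputs. So the output at $x$ is $u^{\mathrm T}f$ plus a combination of earlier outputs.

Assume inductively that $M$ fixes the labels in $\Omega$, and let it send $x$ to $x'$ with factor $c$. Then $cu^{\mathrm T}$ is row $x'$ of $A$ plus a combination of the rows in $\Omega$, and it vanishes on $\Omega$. It is therefore row $x'$ of $A/\Omega$. Its entry in column $x$ is $c$, and $|c|\geqslant\varepsilon$, which forces $x'=x$.

Thus $M$ is diagonal. Another unvisited site $y$ has non-zero prediction weight exactly when

$$\det A[\Omega\cup\{x\},\Omega\cup\{y\}]\neq0. \tag{7}$$

*Alternating paths give non-zero minors.* Suppose that $x=y_0,w_1,y_1,\ldots,w_l,y_l=y$ is a simple path with every $w_j$ in $\Omega$ and no $y_j$ in $\Omega$. Put the angle $\pi/2$ on the edges $w_jy_{j-1}$ in the first pass and on the edges $w_jy_j$ in the second. Set all other angles to 0. The resulting signed permutation carries $\Omega\cup\{y\}$ onto $\Omega\cup\{x\}$. The minor is thus not identically zero, and condition (7) holds for our choice of $A$.

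*Every order produces a long alternating path.* Take the moment just before the visited sites first connect the left and right sides of the grid. They then contain a connected set of horizontal extent at least $(m-3)/2$. By the Hex theorem (Gale, 1979), the unvisited sites contain a path from top to bottom.

Among the edges between visited and unvisited sites, choose a minimal set $\Gamma$ that separates these two connected sets. It is a minimal cut of the grid, so it corresponds to a cycle in the planar dual. The cycle meets the outer face at most once, and all other faces are triangles. Hence $\Gamma$ is a connected subgraph.

The bounding rectangle of $\Gamma$ has a side of length at least $(m-3)/2$. Otherwise both separated sets would have sites outside the rectangle, and the sites outside it would be connected without using $\Gamma$.

Let $x$ be the first of the unvisited sites of $\Gamma$ to be reached by the sweep. Just before the step at $x$, every edge of $\Gamma$ still joins a visited to an unvisited site. There is a simple path in $\Gamma$ from $x$ with at least $(m-3)/4$ edges. Every second site on it satisfies condition (7), which gives $\lfloor(m-3)/8\rfloor$ non-zero weights. $\square$

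## 7. Conclusions and future possibilities

Within the class of localized regular bases, nothing is lost by insisting on scaling functions and on lifting one coefficient at a time. Whatever smoothness, stability or sparsity such a basis achieves is also achieved by an in-place algorithm of $O(n)$ bounded steps, provided that the weights are free and values may be revisited. At a single scale in an admissible geometry, two visits always suffice and one does not.

The results have limits. Lemma 1 uses compactness, so the constants are not explicit. The operation counts refer to applying a transform, and we have not bounded the cost of finding its factorization. The weights are not those proposed by Jansen *et al.* (2009), and we draw no conclusion about the stability of their particular choices. Theorem 2 does not cover graphs of unbounded degree or of infinite asymptotic dimension, such as expanders. We do not know whether it remains true for all graphs of bounded degree.
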